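\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\sn}[1]{\|#1\|_{\Sigma}}

\title{Calibrating Learned Kernel Tests With the Cauchy--Schwarz Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-sided test of K\"ubler, Jitkrittum, Sch\"olkopf, and Muandet learns a combination of kernels and tests with it on the same sample. It is calibrated by their main theorem: the conditional null distribution of the statistic is a truncated normal if one weight is active, and a chi distribution otherwise. We give a short, self-contained proof of the full theorem. The main observation is that the gap in the Cauchy--Schwarz inequality is nonnegative and subadditive. A one-line estimate then certifies the optimal weights, whatever the sign of the statistic and the number of active weights. One change of variables yields both distributions, together with the almost sure uniqueness of the weights.
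\end{abstract}

\section{Introduction}

The power of a kernel test depends on the kernel, so it is natural to choose the kernel from data. The choice changes the null distribution unless it is made on a held-out sample \cite{gretton}, and that sample is then lost for testing. K\"ubler et al.\ \cite{kubler} avoid this loss when the candidate statistics are linear combinations of finitely many jointly normal ones. Their one-sided test (OST) maximizes a signal-to-noise ratio over a cone of weights, and their Theorem 1 gives the null distribution of the maximum conditionally on the selection.

The proof in \cite{kubler} branches twice. The optimality conditions are established by different arguments for nonnegative and for negative maxima. The distribution is then derived by different arguments for one and for several active weights. The classical theory of projections onto cones gives another route when the maximum is positive. However, it does not see negative maxima, and these determine the truncation point in the theorem.

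In this paper, we show that \emph{one argument covers all these cases}. It uses the Cauchy--Schwarz and triangle inequalities, one derivative, and polar coordinates. Section \ref{sec:main} states the theorem and explains the idea, and Section \ref{sec:related} compares the argument with earlier ones. The complete proof is in Appendix \ref{app:proof} and relies on none of the cited results.

\section{Preliminaries}

We write $[d]:=\{1,\dots,d\}$ and let $e_1,\dots,e_d$ be the standard basis of $\mathbb{R}^d$. Inequalities between vectors are entrywise. Throughout, $\Sigma\in\mathbb{R}^{d\times d}$ is positive definite, $\sn{\bm\gamma}:=(\bm\gamma^\top\Sigma\bm\gamma)^{1/2}$, and $\sigma_j:=\sn{e_j}$.

\paragraph{One-sided test.}
Given a vector $\bm\tau\in\mathbb{R}^d$ of base statistics, the OST statistic in its canonical form is
\begin{align}\label{eq:objective}
T:=\max_{\bm\beta\ge\bm0,\ \bm\beta\neq\bm0}\frac{\bm\beta^\top\bm\tau}{\sn{\bm\beta}}
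=\max_{\bm\beta\in S}\bm\beta^\top\bm\tau,
\qquad S:=\{\bm\beta\ge\bm0 : \sn{\bm\beta}=1\}.
\end{align}
The maximum is attained because $S$ is compact, and it may be negative.

\paragraph{Active set and residual.}
For a maximizer $\bm\beta^*\in S$, let
\begin{align*}
\mathcal U:=\{j:\beta_j^*\neq0\},\qquad l:=|\mathcal U|,\qquad
\bm z:=\bm\tau-\Sigma\bm\beta^*\frac{\bm\beta^{*\top}\bm\tau}{\bm\beta^{*\top}\Sigma\bm\beta^*}
=\bm\tau-T\,\Sigma\bm\beta^*.
\end{align*}
In \cite{kubler} the maximizer is scaled to Euclidean length one, which gives the same $T$, $\mathcal U$, and $\bm z$. If $\mathcal U=\{u\}$, then $u$ maximizes $\tau_j/\sigma_j$, and the truncation point of \cite{kubler} is
\begin{align}\label{eq:vminus}
\mathcal V^-(\bm z):=\max_{j\neq u}\frac{\sigma_u z_j}{\sigma_u\sigma_j-\Sigma_{uj}},
\qquad\text{with }\max\emptyset:=-\infty.
\end{align}

\section{Conditional null distributions}\label{sec:main}

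We write $\chi_l$ for the law with density proportional to $t^{l-1}e^{-t^2/2}$ on $(0,\infty)$, and $\mathrm{TN}(0,1,a,\infty)$ for the law with density proportional to $e^{-t^2/2}$ on $(a,\infty)$. Conditioning on a continuous variable refers to regular conditional distributions.

\begin{thm}[K\"ubler et al.\ {\cite[Theorem 1]{kubler}}]\label{thm:main}
Let $\bm\tau\sim\mathcal N(\bm0,\Sigma)$. The maximizer $\bm\beta^*\in S$ is almost surely unique, and:
\begin{enumerate}
\item[1.)] If $l=1$, the law of $T$ given $\mathcal U$ and $\bm z=\hat{\bm z}$ is $\mathrm{TN}(0,1,\mathcal V^-(\hat{\bm z}),\infty)$.
\item[2.)] If $l\ge2$, the law of $T$ given $\mathcal U$ is $\chi_l$.
\end{enumerate}
\end{thm}

Uniqueness is implicit in the original statement. We include it because the proof gives it at no extra cost.

\paragraph{The Cauchy--Schwarz gap.}
To decide whether a given $\bm\beta\in S$ is optimal, write $\bm\tau=t\Sigma\bm\beta+\bm r$ with $\bm\beta^\top\bm r=0$. Then $\bm\beta$ is at least as good as a competitor $\bm\gamma$ exactly when
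\begin{align*}
\bm\gamma^\top\bm r\le tD(\bm\gamma),\qquad\text{where } D(\bm\gamma):=\sn{\bm\gamma}-\bm\gamma^\top\Sigma\bm\beta .
\end{align*}
Since $D$ is nonnegative, this condition persists when $t$ increases. Since $D$ is subadditive and positively homogeneous, for $t\le0$ it needs to be checked only at $\bm\gamma=e_1,\dots,e_d$. These $d$ checks define a threshold $V$ for $t$, and the first-order condition $\bm r\le\bm0$ says precisely that $V\le0$. Under that condition, optimality therefore holds at $t=V$ and carries over to every larger $t$, of either sign.

\paragraph{One density for both cases.}
Polar coordinates now show that, given $\bm\beta^*$ and $\bm z$, the statistic $T$ has density proportional to
\begin{align}\label{eq:density}
t^{l-1}e^{-t^2/2}\,\mathbf 1\{t\ge V\}.
\end{align}
The threshold $V$ equals $\mathcal V^-(\bm z)$ for $l=1$ and $0$ for $l\ge2$, which gives the two parts of the theorem.

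\section{Related work}\label{sec:related}

The only earlier proof of all of Theorem \ref{thm:main} that we know is that of K\"ubler et al.\ \cite[Appendix A]{kubler}. The optimality conditions in our Lemma \ref{lem:gap} are equivalent to those in their Lemmas 2 and 3, and the threshold $V$ is theirs. They prove sufficiency by contradiction, using the gradient and Cauchy--Schwarz for a nonnegative maximum and the triangle inequality for a negative one. They then show that $l\ge2$ forces $T\ge0$ and rewrite the conditions in terms of $\bm z$. We use the same two inequalities, but applying both to $D$ reduces these steps to the line \eqref{eq:chain} and the definition of $V$. For $l=1$, they go on to apply the polyhedral lemma of Lee et al.\ \cite{lee}, and also indicate a direct independence argument. For $l\ge2$, they solve for $\bm\beta^*$ with a pseudoinverse and establish two independence statements, one of them by a covariance computation. The single change of variables \eqref{eq:joint} replaces both derivations, and we never solve for $\bm\beta^*$.

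Part 2.) is in substance the chi-bar-square theorem of Kud\^o \cite{kudo}; see \cite{silvapulle} for a textbook account and \cite{almohamad} for conditional tests built on it. The shortest proof we know is that of the conic Steiner formula by McCoy and Tropp \cite{mccoy}, as presented by Amelunxen and Lotz \cite[Theorem 3.1]{amelunxen}. It uses the Moreau decomposition to partition space into sums of faces and normal faces, and then integrates in spherical coordinates. Our integration step is this classical one. To reach Theorem \ref{thm:main} by that route, one must also identify a positive maximum with the length of a projection, solve \eqref{eq:objective} separately on $\{\bm\tau\le\bm0\}$, where the projection vanishes, and join the two regimes when $l=1$. Lemma \ref{lem:gap} takes the place of these three steps and of the projection theory.

Two further ideas are borrowed. First, Taylor, Takemura, and Adler \cite[Lemma 2.2]{tta} express global optimality as a first-order condition together with a lower bound on the optimal value, and Taylor, Loftus, and Tibshirani \cite{tlt} combine this with the Kac--Rice formula to obtain conditional tests. Their bound is a supremum over all competitors, with a denominator that here equals $D$. Our estimate \eqref{eq:chain} evaluates this supremum. Second, conditioning on a direction and a residual to obtain a density of the form \eqref{eq:density} is the method of Loftus and Taylor \cite{loftus} and of Yang et al.\ \cite[Lemma 1]{yang}. Their radius is positive, whereas for $l=1$ ours must range over both signs.

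\section{Conclusion}

The two null distributions of the OST are instances of one density, and a single estimate on the Cauchy--Schwarz gap determines its support. The theorem and the polar integration were known. Our contribution is the short argument that connects them, with no distinction by the sign of the maximum and no appeal to cone projections or the polyhedral lemma.

\section*{Broader impact}

This work leaves the test unchanged and makes its calibration easier to verify and to teach. As in \cite{kubler}, the result is exact for normal statistics with known covariance, so its application to kernel statistics is asymptotic.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Lemma \ref{lem:gap} describes the data for which a given weight vector is optimal. The theorem follows by writing the Gaussian measure in the coordinates of this description. For $d=1$, the statistic $T=\tau_1/\sigma_1$ is standard normal and $\mathcal V^-=-\infty$, so we assume $d\ge2$.

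\medskip\noindent\textbf{Notation.} For $\bm\tau\in\mathbb{R}^d$ and $\bm\beta\in S$, we define the following.
\begin{itemize}
\item $t:=\bm\beta^\top\bm\tau$ and $\bm r:=\bm\tau-t\Sigma\bm\beta$. Equivalently, $\bm\tau=t\Sigma\bm\beta+\bm r$ with $\bm\beta^\top\bm r=0$.

\item $D(\bm\gamma):=\sn{\bm\gamma}-\bm\gamma^\top\Sigma\bm\beta$. By Cauchy--Schwarz, $D(\bm\gamma)\ge0$, with equality exactly for nonnegative multiples of $\bm\beta$. By the triangle inequality, $D(\bm\gamma)\le\sum_j\gamma_jD(e_j)$ for $\bm\gamma\ge\bm0$.

\item $V=V(\bm\beta,\bm r):=\max\{r_j/D(e_j): D(e_j)>0\}$. An index $j$ is omitted only if $\bm\beta$ is a multiple of $e_j$, and then $r_j=D(e_j)=0$. Hence $V$ is finite and $r_j\le V\,D(e_j)$ for all $j$.
\end{itemize}

The following lemma is proved in Appendix \ref{app:lemma}.

\begin{lemma}\label{lem:gap}
A vector $\bm\beta\in S$ is a maximizer in \eqref{eq:objective} if and only if $\bm r\le\bm0$ and $t\ge V$. If moreover $t>V$, it is the only maximizer in $S$.
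\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a nonempty $U\subseteq[d]$ of size $l$, and let $L:=\operatorname{span}\{e_j:j\in U\}$. Let $E_U$ be the set of $\bm\tau$ that have a maximizer with support $U$. If $\bm\beta\in S$ has support $U$ and $\bm r\le\bm0$, then $\bm\beta^\top\bm r=0$ is equivalent to $\bm r\in L^\perp$. By Lemma \ref{lem:gap}, $E_U$ therefore consists of the points
\begin{align}\label{eq:event}
\bm\tau=t\Sigma\bm\beta+\bm r,\qquad
\bm\beta\in S\text{ with support }U,\quad
\bm r\in L^\perp,\quad \bm r\le\bm0,\quad t\ge V(\bm\beta,\bm r).
\end{align}
If $U=\{u\}$, then $\bm\beta=e_u/\sigma_u$ and $D(e_j)=\sigma_j-\Sigma_{uj}/\sigma_u$, so $V=\mathcal V^-(\bm r)$ by \eqref{eq:vminus}. If $l\ge2$, no index is omitted from $V$, all ratios are nonpositive, and those with $j\in U$ vanish, so $V=0$.

For $\bm b\in L$ and $\bm r\in L^\perp$ we have
\begin{align*}
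(\Sigma\bm b+\bm r)^\top\Sigma^{-1}(\Sigma\bm b+\bm r)=\sn{\bm b}^2+\bm r^\top\Sigma^{-1}\bm r.
\end{align*}
In particular, the linear map $(\bm b,\bm r)\mapsto\Sigma\bm b+\bm r$ from $L\times L^\perp$ to $\mathbb{R}^d$ is injective, hence a bijection with constant Jacobian. Substituting $\bm b=t\bm\beta$ gives $d\bm b\propto t^{l-1}\,dt\,\nu(d\bm\beta)$. For $l\ge2$ these are polar coordinates in $(L,\sn{\cdot})$, with $t\ge0$ and $\nu$ the surface measure. For $l=1$, $t$ is a linear coordinate on $L$ and $\nu$ is a point mass. Thus, in the coordinates \eqref{eq:event}, the restriction of $\mathcal N(\bm0,\Sigma)$ to $E_U$ is a constant multiple of
\begin{align}\label{eq:joint}
\Big(t^{l-1}e^{-t^2/2}\,\mathbf 1\{t\ge V(\bm\beta,\bm r)\}\,dt\Big)\;
e^{-\bm r^\top\Sigma^{-1}\bm r/2}\,d\bm r\;\nu(d\bm\beta),
\end{align}
where $d\bm r$ is Lebesgue measure on $L^\perp$ (a point mass if $l=d$).

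The points with $t=V$ form a null set, and the finitely many sets $E_U$ cover $\mathbb{R}^d$. By Lemma \ref{lem:gap}, the maximizer is almost surely unique. So, up to a null set, $E_U$ is the event $\{\mathcal U=U\}$, and on it $(t,\bm\beta,\bm r)=(T,\bm\beta^*,\bm z)$. By \eqref{eq:joint}, the law of $T$ given $(\bm\beta^*,\bm z)$ is the normalized bracket. For $l=1$ this is $\mathrm{TN}(0,1,\mathcal V^-(\bm z),\infty)$, and $U$ determines $\bm\beta^*$, which proves 1.). For $l\ge2$ it is $\chi_l$ for every value of $(\bm\beta^*,\bm z)$, which proves 2.).
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:lemma}

\begin{proof}
By \eqref{eq:objective}, $\bm\beta$ is a maximizer if and only if
\begin{align*}
g(\bm\gamma):=t\sn{\bm\gamma}-\bm\gamma^\top\bm\tau=tD(\bm\gamma)-\bm\gamma^\top\bm r
\end{align*}
is nonnegative for all $\bm\gamma\ge\bm0$. Suppose it is. Then $g(e_j)\ge0$ for all $j$ gives $t\ge V$. Since $g(\bm\beta)=0$ and every coordinate of $\bm\beta$ can be increased, the gradient $\nabla g(\bm\beta)=t\Sigma\bm\beta-\bm\tau=-\bm r$ is nonnegative.

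Conversely, let $\bm r\le\bm0$ and $t\ge V$. Then $V\le0$, so for every $\bm\gamma\ge\bm0$,
\begin{align}\label{eq:chain}
\bm\gamma^\top\bm r\;\le\;V\sum_{j}\gamma_jD(e_j)\;\le\;V\,D(\bm\gamma)\;\le\;t\,D(\bm\gamma),
\end{align}
that is, $g(\bm\gamma)\ge0$. If $t>V$, the last inequality is strict for every $\bm\gamma\in S\setminus\{\bm\beta\}$.
\end{proof}

\end{document}
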